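# Monte Carlo Expectation Maximization without regularity conditions: minimax complexity and stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many posterior draws are needed when the E-step of the Expectation Maximization (EM) algorithm is replaced by simulation. The complete-data model is any curved exponential family with a $q$-dimensional sufficient statistic and a bounded likelihood. No smoothness, compactness or moment condition is imposed. We introduce an algorithm, Pessimistic Monte Carlo EM, which returns a point where an exact EM step cannot raise the expected complete log-likelihood by more than $\epsilon\le1$. It uses $\tilde O(q\Delta/\epsilon^2)$ draws, where $\Delta$ bounds the initial log-likelihood deficit. We prove that every algorithm based on a posterior sampler needs $\Omega(q\Delta/\epsilon^2)$ draws. With a Markov chain sampler, both bounds are multiplied by the mixing time. We then consider the classical Monte Carlo EM and Stochastic Approximation EM algorithms. Under one integrability condition, both are almost surely stable without truncation or reprojection, and Monte Carlo EM has the optimal order in $\epsilon$. A counterexample shows that Stochastic Approximation EM can diverge when the condition is removed. The results are applied to random effects models and to mixtures.

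## 1 Introduction

Likelihood inference in latent variable models leads to the non-convex problem

$$
\operatorname{argmin}_{\theta\in\Theta}F(\theta),\qquad F(\theta):=-\log L(\theta),\qquad L(\theta):=\int_{\mathsf Z}p_\theta(z)\,\mu(\mathrm dz).
$$

Here $z$ collects the latent variables and $p_\theta(z)$ is the complete-data likelihood of the observed data. We consider curved exponential families,

$$
p_\theta(z)=H(z)\exp\big(\langle S(z),\phi(\theta)\rangle-\psi(\theta)\big),\qquad S(z)\in\mathbb R^q. \tag{1}
$$

A penalty can be included in $\psi$, and constraints in $\Theta$. The EM algorithm (Dempster et al., 1977) requires expectations under the posterior $\pi_\theta:=p_\theta/L(\theta)$. When these are intractable they are estimated by simulation, and simulation is often the dominant cost.

We ask how much simulation is necessary, under three requirements.

- **(c1)** The answer covers every model (1) with a bounded likelihood.
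- **(c2)** The posterior is available only through a sampler, possibly a Markov chain.
- **(c3)** The bounds do not depend on the parametrization.

For exact EM, a bound meeting (c1) and (c3) is elementary. It is stated in terms of the *EM gap*

$$
\mathcal G(\theta):=\sup_{\theta'\in\Theta}\int\log\frac{p_{\theta'}}{p_\theta}\;\pi_\theta\,\mathrm d\mu, \tag{2}
$$

which is the increase of the expected complete log-likelihood in one exact iteration. If $F(\theta_0)-\inf F\le\Delta$, then EM visits a point with $\mathcal G\le\epsilon$ within $\lceil\Delta/\epsilon\rceil$ iterations. For stochastic EM, the finite-time results we know of assume uniform regularity bounds, and the general almost sure results assume or enforce that the iterates stay in a compact set (see Section 2).

The first contribution is an algorithm meeting (c1) to (c3), described in Section 3. With high probability it never decreases the likelihood. For $\epsilon\le1$, it reaches $\mathcal G\le\epsilon$ after $\tilde O(q\Delta/\epsilon^2)$ draws (Theorem 4.1).

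The second contribution is a matching lower bound (Theorem 4.2). For $q\ge4$, $\epsilon\le\min(1,\Delta/48)$ and a sampler with mixing time $\tau$, the minimax number of calls to the sampler is

$$
\tilde\Theta\big(\tau\,q\,\Delta/\epsilon^2\big).
$$

Hence no reuse of past draws, by control variates or by importance weights, improves the order $\epsilon^{-2}$ over this class of models.

The third contribution concerns Monte Carlo EM (MCEM) and Stochastic Approximation EM (SAEM) in their original form. Under an integrable envelope condition, we prove a finite-time bound for MCEM and almost sure stability of both algorithms, with no truncation (Theorems 4.4 and 4.5). The proof for SAEM uses a running average of past values of $F$ as a Lyapunov function, and involves no Taylor expansion. Proposition 4.6 shows that the envelope condition cannot be omitted.

Section 5 treats examples. The proofs are in Sections 6 and 7, with two constructions deferred to the appendices.

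**Notations.** We identify a density with the measure it defines, and write $P(f)$ for $\int f\,\mathrm dP$. We set $x_+:=\max(x,0)$, $x_-:=(-x)_+$ and $\|P-Q\|_{\rm TV}:=\sup_A|P(A)-Q(A)|$. The symbols $C,c,c_0,c_1$ denote universal constants, and $\tilde O,\tilde\Theta$ hide logarithmic factors. Selections made by an algorithm, and the gaps of its iterates, are assumed measurable.

## 2 Motivating examples

### 2.1 EM and its stationarity criterion

Since $\pi_\theta(p_{\theta'}/p_\theta)=L(\theta')/L(\theta)$, the integral in (2) is well defined in $[-\infty,\infty)$. By Jensen's inequality it is at most $F(\theta)-F(\theta')$. An exact EM step therefore decreases $F$ by at least $\mathcal G(\theta)$, which gives the iteration bound above. Kunstner et al. (2021) developed this invariant view of exact EM for exponential families, where $\mathcal G$ is a Kullback–Leibler divergence between successive iterates. They also point out that the usual smoothness assumptions fail for Gaussian mixtures.

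When they exist, set

$$
\bar s(\theta):=\pi_\theta(S),\qquad \mathsf T(s)\in\operatorname{argmax}_\theta\{\langle s,\phi(\theta)\rangle-\psi(\theta)\},
$$

and let $\Psi(s)$ be the value of this maximum. Fort and Moulines (2023) measure stationarity by the mean field $\mathsf h(s):=\bar s(\mathsf T(s))-s$, in a metric $\mathsf B(s)$. In smooth models $\mathsf B=\nabla^2\Psi$, and

$$
\mathcal G(\mathsf T(s))=\Psi(s+\mathsf h(s))-\Psi(s)-\langle\nabla\Psi(s),\mathsf h(s)\rangle .
$$

They assume that the spectrum of $\mathsf B$ lies in $[v_{\min},v_{\max}]$. In that case $2\mathcal G(\mathsf T(s))$ lies between $v_{\min}\|\mathsf h(s)\|^2$ and $v_{\max}\|\mathsf h(s)\|^2$. Thus $\epsilon$ has the scale of a *squared* gradient norm throughout this paper.

### 2.2 Stochastic EM algorithms

MCEM (Wei and Tanner, 1990) draws $Z_{k,1},\dots,Z_{k,m_k}$ independently from $\pi_{\theta_k}$ and sets

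$$
\theta_{k+1}=\mathsf T\Big(\frac1{m_k}\sum_{j=1}^{m_k}S(Z_{k,j})\Big). \tag{3}
$$

The case $m_k=1$ is the algorithm of Celeux and Diebolt (1985). SAEM (Delyon et al., 1999) draws $Z_k$ from $\pi_{\theta_{k-1}}$ and sets

$$
s_k=(1-\gamma_k)s_{k-1}+\gamma_kS(Z_k),\qquad\theta_k=\mathsf T(s_k). \tag{4}
$$

**Almost sure results.** Delyon et al. (1999) and Kuhn and Lavielle (2004) prove convergence of SAEM under the hypothesis that $\{s_k\}$ stays in a compact set. The standard way to avoid this hypothesis is to restart the algorithm whenever it leaves a growing sequence of compact sets. See Delyon et al. (1999), Andrieu et al. (2005) and Allassonnière et al. (2010), and Fort and Moulines (2003) for MCEM.

**Finite-time results.** Karimi et al. (2019), Dieuleveut et al.(2023) and Gruffaz et al. (2024) give finite-time bounds for stochastic EM. They require a Lyapunov function with a Lipschitz gradient and uniform controls on the metric and the noise. Under such conditions $O(\epsilon^{-2})$ draws suffice. For $n$ observations, Fort and Moulines (2023) combine variance reduction with a Monte Carlo E-step and obtain $O(\sqrt n/\epsilon^2)$ draws. Zhang (2024) extends variance reduction to Bregman geometries under a conditioning assumption on the kernel, and Peng (2026) treats sampling from a fixed Markov kernel.

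**Lower bounds.** For general stochastic gradient oracles, the optimal order is $\epsilon^{-2}$, and it becomes $\epsilon^{-3/2}$ under mean-square smoothness with repeated seeds (Arjevani et al., 2023). Paczolay et al. (2026) transfer these bounds to policy gradient oracles. They do not apply directly to a posterior sampler, whose draws at one parameter can be reweighted to any other parameter.

## 3 The Pessimistic MCEM algorithm

The algorithm needs a single assumption.

**A1.** The set $\Theta$ is non-empty, and $\mu$ is a non-zero $\sigma$-finite measure on a standard Borel space $\mathsf Z$. The model has the form (1), with $H>0$ and $S$ measurable, and $\sup_\Theta L<\infty$.

The maps $\phi$ and $\psi$ are arbitrary, and $S$ need not be integrable.

### 3.1 A lower confidence bound on the likelihood ratio

The ratio $L(\theta')/L(\theta)$ is the mean under $\pi_\theta$ of the weight $w=p_{\theta'}/p_\theta$. Its empirical mean is unsafe to maximize, because $w$ may have a narrow spike at one of the draws. We use a pessimistic mean instead. For $\kappa\in(0,1]$ and $u\in[0,1]$, set

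$$
\ell_\kappa(u):=\max\Big\{(\sqrt u-\sqrt\kappa)_+^2,\ 1-(\sqrt{1-u}+\sqrt\kappa)^2\Big\}.
$$

This function is non-decreasing, and $0\le\ell_\kappa(u)\le u$. For a probability $P$ and a positive function $w$, define

$$
\mathcal R_\kappa(P,w):=\int_0^\infty\ell_\kappa\big(P(w>t)\big)\,\mathrm dt .
$$

For the empirical measure $\hat\pi$ of $m$ points, with weights sorted as $w_{(1)}\ge\dots\ge w_{(m)}$, this reads

$$
\mathcal R_\kappa(\hat\pi,w)=\sum_{j=1}^m\Big\{\ell_\kappa\Big(\frac jm\Big)-\ell_\kappa\Big(\frac{j-1}m\Big)\Big\}\,w_{(j)} .
$$

**Lemma 3.1.** *Assume A1. Let $\delta\in(0,1)$, and let $\hat\pi$ be the empirical measure of $m$ independent draws from $\pi_\theta$, where*

$$
m\ge\frac{16}{\kappa}\Big\{(q+1)\log(2m+1)+\log\frac8\delta\Big\}.
$$

*With probability at least $1-\delta$, for all $\theta'\in\Theta$,*

$$
\mathcal R_\kappa\Big(\pi_\theta,\frac{p_{\theta'}}{p_\theta}\Big)\le\mathcal R_{\kappa/4}\Big(\hat\pi,\frac{p_{\theta'}}{p_\theta}\Big)\le\frac{L(\theta')}{L(\theta)}. \tag{5}
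$$

A large EM gap may come from an event too rare to appear in a small sample. The next lemma shows that the available gain in likelihood is then proportionally larger, so that it pays for a larger sample.

Given $0<\epsilon\le\Delta$, set $J:=\lceil\log_2(2\Delta/\epsilon)\rceil$. From now on, $\kappa$ is the largest positive number such that

$$
\kappa\le\frac1{8J},\qquad\kappa\Big(13+2\log\frac1\kappa\Big)\le\frac\epsilon4, \tag{6}
$$

and $\kappa_l:=2^{-l}\kappa$.

**Lemma 3.2.** *Let $w>0$ satisfy $P(w)\le e^\Delta$. If $\mathcal R_{\kappa_l}(P,w)\le\exp(2^{l-1}\epsilon)$ for every $l\in\{0,\dots,J\}$, then $P(\log w)\le\epsilon$.*

Both lemmas are proved in Section 6.

### 3.2 The algorithm

For $\delta\in(0,1)$, let $m_0$ be the smallest positive integer such that

$$
m_0\ge\frac{16}\kappa\Big\{(q+1)\log(2^{J+1}m_0+1)+\log\frac{96\Delta}{\delta\epsilon}\Big\}, \tag{7}
$$

and set $N:=12m_0\Delta/\epsilon$.

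> **Algorithm 1** (Pessimistic MCEM)
>
> **Require:** $\theta_0\in\Theta$, $0<\epsilon\le\Delta$, $\delta\in(0,1)$.
>
> 1. Set $\theta=\theta_0$ and $l=0$.
> 2. If $l>J$, or if $2^lm_0$ further draws would bring the total above $N$, return $\hat\theta=\theta$.
> 3. Draw $2^lm_0$ new independent points from $\pi_\theta$. Let $\hat\pi$ be their empirical measure.
> 4. If some $\theta'$ satisfies $\mathcal R_{\kappa_l/4}(\hat\pi,p_{\theta'}/p_\theta)>\exp(2^{l-1}\epsilon)$, replace $\theta$ by such a $\theta'$ and set $l=0$. Otherwise increase $l$ by one.
> 5. Go to Step 2.

Maximizing an importance sampling estimate of the likelihood ratio goes back to Geyer and Thompson (1992). Increasing the sample size until ascent is certified is the idea of Caffo et al. (2005), who use an asymptotic confidence bound. Bounding a mean through a confidence band for its distribution function is due to Anderson (1969).

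Step 4 requires no simulation, but it is a global search and can be harder than the usual M-step. We bound the simulation cost of Algorithm 1, not its arithmetic cost. The algorithms of Section 4.2 use only the usual M-step.

## 4 Convergence analysis

### 4.1 The minimax Monte Carlo complexity

**Theorem 4.1.** *Assume A1, $F(\theta_0)-\inf F\le\Delta$ and $0<\epsilon\le\Delta$. With probability at least $1-\delta$, every move of Algorithm 1 increases the likelihood, and $\mathcal G(\hat\theta)\le\epsilon$. The number of draws is at most*

$$
N\le C\,q\,\frac\Delta\epsilon\Big(1+\frac1\epsilon\Big)\log^2\Big(2+\frac{q(1+\Delta)}{\epsilon\delta}\Big).
$$

The proof is in Section 7.1. The form (1) is used only to bound the Vapnik–Chervonenkis (VC) dimension of the sets $\{p_{\theta'}>tp_\theta\}$ and their complements, for fixed $\theta$. The theorem therefore holds for any positive family $\{p_\theta\}$ for which these sets form a suitably measurable VC class, with $q+1$ replaced by a bound on its dimension.

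For the converse, a *sampling algorithm* is any randomized procedure that knows $S,\phi,\psi,\theta_0,\Delta$ and $\epsilon$. It chooses parameters adaptively, receives a new draw from $\pi_\theta$ for each chosen $\theta$, and returns some $\hat\theta$. Its memory and computation are unrestricted.

**Theorem 4.2.** *Let $q\ge4$ and $0<\epsilon\le\Delta/48$. There is a family of models satisfying A1 and $F(\theta_0)-\inf F\le\Delta$, and differing only through $H$, with the following property. If a sampling algorithm uses at most $N$ draws and satisfies $\mathbb P(\mathcal G(\hat\theta)\le\epsilon)\ge1/2$ on every model of the family, then*

$$
N\ge\frac{q\,\Delta}{1280\,\epsilon^2}.
$$

The proof is in Section 7.2. In these models $\Theta=\mathbb R^{q-1}$, the likelihood is analytic with a unique stationary point, and exact EM halves the distance to that point at each iteration.

The lower bound covers importance sampling, since the ratios $p_{\theta'}/p_\theta$ do not involve $H$. It does not cover algorithms that evaluate $H$ or control the internal random numbers of the sampler.

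**Markov chain samplers.** Suppose that a call at $(\theta,z)$ returns a draw from $P_\theta(z,\cdot)$, where the Markov kernel $P_\theta$ has invariant distribution $\pi_\theta$. We say that the mixing time is at most $\tau\in\mathbb N^\star$ if

$$
\sup_z\|P_\theta^\tau(z,\cdot)-\pi_\theta\|_{\rm TV}\le1/4\qquad\text{whenever }F(\theta)\le F(\theta_0).
$$

No continuity of $\theta\mapsto P_\theta$ is required.

**Corollary 4.3.** *In Theorem 4.1, replace each draw by $\tau\lceil\log_2(N/\delta)\rceil$ transitions of such a kernel. Then the conclusion holds with probability at least $1-2\delta$. Conversely, the models of Theorem 4.2 admit kernels with mixing time at most $\tau$ for which at least $\tau q\Delta/(1800\,\epsilon^2)$ transitions are necessary.*

**The finite sum setting.** Consider $n$ independent observations, and measure $\epsilon$ and $\Delta$ on the normalized objective $F/n$. One draw from $\pi_\theta$ consists of $n$ single-observation draws. Theorem 4.1, applied with $(n\epsilon,n\Delta)$, gives

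$$
\tilde O\Big(q\Delta\Big(\frac n\epsilon+\frac1{\epsilon^2}\Big)\Big) \tag{8}
$$

single-observation draws. Taking $n$ copies of the model of Theorem 4.2 shows that (8) is optimal up to logarithms when $\epsilon\le1/n$. For fixed $q$ and up to logarithms, (8) is at most the $O(\sqrt n/\epsilon^2)$ bound of Fort and Moulines (2023) when $\epsilon\le n^{-1/2}$. It is smaller by a factor $\sqrt n$ when $\epsilon\le1/n$.

### 4.2 MCEM and SAEM without truncation

Set $W:=F-\inf F$, and let $\mathcal S$ be the convex hull of $S(\mathsf Z)$.

**A2.**

a) The M-step $\mathsf T(s)$ exists for all $s\in\mathcal S$.

b) There exist $b\ge0$ and a measurable $\bar p:\mathsf Z\to(0,\infty)$ such that

$$
e^{-bW(\theta)}\pi_\theta\le\bar p\quad\text{for all }\theta\in\Theta,\qquad\Gamma:=\log\int\bar p\,\mathrm d\mu<\infty .
$$

Necessarily $\Gamma\ge0$. Condition A2-b holds with $b=0$ whenever $\mathsf Z$ is finite. It holds with $b=1$ whenever $\{p_\theta\}$ has an integrable envelope. It can also hold with a large $b$ when the likelihood decays too slowly for such an envelope to exist.

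**Theorem 4.4.** *Assume A1 and A2, and let $\{\theta_k\}$ be the MCEM sequence (3).*

*(i) If $m_k=m\ge CqbK$ for all $k<K$, then*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E[\mathcal G(\theta_k)]\le\frac{2W(\theta_0)}K+\frac{Cq\,\{\Gamma+\log(2qm)\}}m .
$$

*(ii) If $\{m_k\}$ is deterministic and $\sum_k\log(2m_k)/m_k<\infty$, then almost surely $F(\theta_k)$ has a finite limit and $\sum_k\mathcal G(\theta_k)<\infty$.*

The proof is in Section 7.5.

**Optimality of MCEM.** By (i) and Markov's inequality, MCEM stopped at a uniform random time reaches $\mathcal G\le\epsilon$ with probability at least $1/2$ after $\tilde O(q(1+\Gamma+b\Delta)\Delta/\epsilon^2)$ draws, for $\epsilon\le\min(1,\Delta)$. The models of Theorem 4.2 satisfy A2 with $b=1$ and $\Gamma\le q$. Hence the dependence of MCEM on $\epsilon$ is minimax optimal, up to a logarithm.

For SAEM we use two further assumptions. The second is needed only to identify the limit points.

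**A3.**

a) The step sizes are deterministic, positive and non-increasing. They satisfy $\gamma_1=1$, $\gamma_{k+1}^{-1}-\gamma_k^{-1}\le1$ and $\sum_k\gamma_k^2\log(e/\gamma_k)<\infty$.

b) The conditional distribution $\nu_k$ of $Z_k$ given the past satisfies $\sum_k\|\nu_k-\pi_{\theta_{k-1}}\|_{\rm TV}<\infty$ almost surely.

**A4.** The set $\Theta$ is a metric space, and the sets $\{F\le v\}$ are compact. The maps $F,\phi,\bar s$ and $\mathsf T$ are continuous, and $\theta\mapsto\pi_\theta(\|S\|^2)$ is bounded on compact sets.

A3-a covers $\gamma_k=k^{-a}$ for $1/2<a\le1$, also after a burn-in phase with unit steps. A3-b covers exact draws. It also covers a Markov chain run for $\lceil2\log_2(k+1)\rceil$ times the mixing time of the current kernel. It does not cover a fixed number of transitions per iteration.

**Theorem 4.5.** *Assume A1, A2 and A3, and let $\{(s_k,\theta_k)\}$ be the SAEM sequence (4), started from any $\theta_0$.*

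*(i) Almost surely, $\sup_kF(\theta_k)<\infty$.*

*(ii) Assume also A4. Almost surely, $\{s_k\}$ lies in a compact subset of $\mathcal S$, $F(\theta_k)$ converges, and $\bar s(\theta_k)-s_k\to0$. Every limit point of $\{\theta_k\}$ is a fixed point of EM.*

The proof is in Section 7.6. Part (ii) turns the compactness hypothesis of Delyon et al. (1999) into a conclusion. It needs no differentiability and no condition on the set of stationary values of $F$.

**The role of the envelope.** A bounded likelihood with compact level sets is not enough for part (i).

**Proposition 4.6.** *For every step size sequence satisfying A3-a, there is a model with $q=5$ that satisfies A1 and A2-a, whose sets $\{F\le v\}$ are finite, and on which SAEM with exact draws has $\mathbb P(F(\theta_k)\to\infty)\ge1/2$.*

The construction is in Appendix B.

## 5 Application: random effects models and mixtures

### 5.1 Penalized logistic regression with random effects

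Consider the model of Fort and Moulines (2023, Section 5), with $\Theta=\mathbb R^d$ and a ridge parameter $\varrho>0$:

$$
p_\theta(z)=e^{-n\varrho\|\theta\|^2}\prod_{i=1}^n\frac{\mathcal N(z_i;\theta,\sigma^2\mathrm I_d)}{1+\exp(-y_i\langle X_i,z_i\rangle)}.
$$

Here $q=d$, $S(z)=\sigma^{-2}\sum_iz_i$, $\phi(\theta)=\theta$, and $\mathsf T$ is linear. We have $L(\theta)\le e^{-n\varrho\|\theta\|^2}$, and $L(0)=2^{-n}$ by symmetry. Therefore $W(0)\le n\log2$ and $e^{-W(\theta)/n}\le2e^{-\varrho\|\theta\|^2}$.

Let $A(\theta):=\log\int He^{\langle\theta,S\rangle}\mathrm d\mu$. Each posterior factor is $\sigma^{-2}$-strongly log-concave, so its covariance is at most $\sigma^2\mathrm I_d$ by the Brascamp–Lieb inequality. Hence $0\preceq\nabla^2A\preceq n\sigma^{-2}\mathrm I_d$. On a cube with center $\theta_c$ and half-side $h:=\sigma/\sqrt n$, the convexity of $A$ gives

$$
\pi_\theta\le\pi_{\theta_c}\sum_{v\in\{-h,h\}^d}\exp\langle v,S-\bar s(\theta_c)\rangle .
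$$

The right-hand side has integral at most $(2\sqrt e)^d$. Summing over the cubes of the grid $2h\mathbb Z^d$ shows that A2-b holds with

$$
b=\frac1n,\qquad\Gamma\le\log2+d\log\Big(8+4\sqrt{n/(\varrho\sigma^2)}\Big).
$$

By Theorem 4.4, MCEM started at $0$ reaches a normalized expected gap $\epsilon$ with $\tilde O(n/\epsilon+d^2/\epsilon^2)$ single-observation draws. This bound does not depend on the covariates, and depends on $\varrho$ and $\sigma$ only through logarithms.

### 5.2 Unknown covariances and mixtures

In a nonlinear mixed effects model, $z_1,\dots,z_n$ are independent $\mathcal N(\beta,\Omega)$ vectors in $\mathbb R^d$. Suppose that the data have a positive conditional density $f(y\mid z)$, which is bounded in $z$ and free of $\theta=(\beta,\Omega)$. Penalize $\theta$ by a normal-inverse-Wishart density.

By conjugacy, $p_\theta(z)=f(y\mid z)\,g(z)\,r(\theta\mid z)$, where $g$ is a probability density and $r(\cdot\mid z)$ is again normal-inverse-Wishart. The maximum of $r(\cdot\mid z)$ is proportional to $(\det\Sigma_z)^{-(d+2)/2}$, where the updated scale matrix $\Sigma_z$ dominates the prior one. Thus $p_\theta$ is bounded by a constant multiple of $g$, and A2-b holds with $b=1$. The M-step is explicit and continuous. The likelihood is bounded by a multiple of the prior density, which has compact upper level sets. The remaining conditions of A4 follow by dominated convergence. Theorem 4.5 therefore applies, whatever the regression function.

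For finite mixtures and finite-state hidden Markov models with exponential family components, $\mathsf Z$ is finite. Theorem 4.1 applies as soon as the penalized likelihood is bounded. Theorems 4.4 and 4.5(i) apply when, in addition, the M-step exists.

## 6 Proof of Section 3

### 6.1 Proof of Lemma 3.1

We use the relative VC inequalities (see Boucheron et al., 2005, Theorem 5.1). Let $P_m$ be the empirical measure of $m$ independent draws from $P$. Let $\mathcal A$ be a class of sets with at most $\Pi$ traces on any $2m$ points, and set $\eta:=2\{\log(8\Pi/\delta)/m\}^{1/2}$. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies

$$
P(A)-P_m(A)\le\eta\sqrt{P(A)},\qquad P_m(A)-P(A)\le\eta\sqrt{P_m(A)}.
$$

These two inequalities imply

$$
\big|\sqrt{P(A)}-\sqrt{P_m(A)}\big|\le\eta. \tag{9}
$$

By (1), the sets $\{p_{\theta'}/p_\theta>t\}$ and their complements are preimages under $S$ of affine half-spaces of $\mathbb R^q$. Sauer's lemma gives $\Pi\le(2m+1)^{q+1}$, so that $\eta\le\sqrt\kappa/2$. Applying (9) to such a set $A$ and to its complement yields

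$$
\ell_\kappa(\pi_\theta(A))\le\ell_{\kappa/4}(\hat\pi(A))\le\pi_\theta(A).
$$

Integration over $t>0$ proves (5). ∎

### 6.2 Proof of Lemma 3.2

Set $X:=\log w$ and $x_l:=2^{l-1}\epsilon+\log(1/\kappa_l)$. We may assume that $P(X_-)<\infty$.

*The upper tail.* Since $\ell_{\kappa_l}$ is non-decreasing,

$$
\mathcal R_{\kappa_l}(P,w)\ge e^{x_l}\,\ell_{\kappa_l}\big(P(X>x_l)\big).
$$

If $P(X>x_l)>4\kappa_l$, the right-hand side exceeds $e^{x_l}\kappa_l=\exp(2^{l-1}\epsilon)$, contrary to the hypothesis. Hence $P(X>x_l)\le4\kappa_l$ for all $l\le J$. Moreover $P(X>x)\le e^{\Delta-x}$, and $x_J\ge\Delta+\log(1/\kappa)$. Therefore

$$
P\big((X-x_0)_+\big)\le\sum_{l=0}^{J-1}4\kappa_l\big(2^{l-1}\epsilon+\log2\big)+e^{\Delta-x_J}\le2J\kappa\epsilon+7\kappa. \tag{10}
$$

*The bulk.* Set $Y:=X-\epsilon/2$, $u(t):=P(e^Y>t)$ and $r(t):=\min\{3\sqrt\kappa,\ \kappa/|t-1|\}$. For $a\in[0,1]$ and $\lambda\in(0,1)$,

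$$
(a+\sqrt\kappa)^2\le\min\Big\{a^2+3\sqrt\kappa,\ \frac{a^2}\lambda+\frac\kappa{1-\lambda}\Big\}.
$$

For $t>1$, take $a=(\sqrt{u(t)}-\sqrt\kappa)_+$ and $\lambda=1/t$. For $t<1$, take $a=\sqrt{1-u(t)}$ and $\lambda=t$. We obtain

$$
\ell_\kappa(u(t))\ge\frac{u(t)}t-r(t)\quad(t>1),\qquad
1-\ell_\kappa(u(t))\le\frac{1-u(t)}t+r(t)\quad(t<1).
$$

By homogeneity and the hypothesis for $l=0$, we have $\mathcal R_\kappa(P,e^Y)\le1$. Consequently

$$
0\ge\int_1^{1/\kappa}\frac{u(t)}t\,\mathrm dt-\int_0^1\frac{1-u(t)}t\,\mathrm dt-\int_0^{1/\kappa}r(t)\,\mathrm dt .
$$

The first two terms together equal $P(Y\wedge\log(1/\kappa))$. Splitting the last integral at $|t-1|=\sqrt\kappa$ bounds it by $6\kappa+2\kappa\log(1/\kappa)$.

Finally, $X=\epsilon/2+Y\wedge\log(1/\kappa)+(X-x_0)_+$. With (10) and (6), this gives

$$
P(X)\le\frac\epsilon2+2J\kappa\epsilon+\kappa\Big(13+2\log\frac1\kappa\Big)\le\epsilon. \qquad∎
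$$

## 7 Proof of Section 4

### 7.1 Proof of Theorem 4.1

Algorithm 1 draws at most $N/m_0=12\Delta/\epsilon$ batches. By (7) and Lemma 3.1, given the past, a batch at level $l$ violates (5) for the parameter $\kappa_l$ with probability at most $\delta\epsilon/(12\Delta)$. With probability at least $1-\delta$, no batch violates it. We work on this event.

A move at level $l$ decreases $F$ by more than $2^{l-1}\epsilon$, by the second inequality in (5). The levels $l_1,l_2,\dots$ of the moves thus satisfy $\sum_i2^{l_i}\le2\Delta/\epsilon$. Fewer than $2^{l_i+1}m_0$ points are drawn between moves $i-1$ and $i$. After the last move, a complete pass through the levels uses fewer than $2^{J+1}m_0\le8m_0\Delta/\epsilon$ points. The total is below $N$, so the algorithm stops because $l>J$.

At the output $\hat\theta$, the test of Step 4 has failed at every level. Fix $\theta'$ and set $w=p_{\theta'}/p_{\hat\theta}$. The first inequality in (5) gives $\mathcal R_{\kappa_l}(\pi_{\hat\theta},w)\le\exp(2^{l-1}\epsilon)$ for all $l\le J$. Also $\pi_{\hat\theta}(w)\le e^\Delta$, since $F(\hat\theta)\le F(\theta_0)$. Lemma 3.2 gives $\pi_{\hat\theta}(\log w)\le\epsilon$. As $\theta'$ is arbitrary, $\mathcal G(\hat\theta)\le\epsilon$.

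Let $\Lambda:=\log(2+q(1+\Delta)/(\epsilon\delta))$. Then $J=O(\Lambda)$. By (6), $1/\kappa=O((1+1/\epsilon)\Lambda)$. By (7), $m_0=O(q(1+1/\epsilon)\Lambda^2)$. This proves the bound on $N$. ∎

### 7.2 Proof of Theorem 4.2

**The models.** Set $d:=q-1\ge3$, $\alpha:=4\epsilon$, $\Theta:=\mathbb R^d$ and $\theta_0:=0$. The models are indexed by $x\in\mathbb R^d$. The latent variable is $z=(\lambda,y)\in(0,\infty)\times\mathbb R^d$, with prior density $g_x$ defined by

$$
\lambda\sim\mathrm{Gamma}(\text{shape }\alpha,\text{ rate }1),\qquad y\mid\lambda\sim\mathcal N(x,\lambda^{-1}\mathrm I_d).
$$

We observe an event whose conditional probability given $z$ is $\exp(-\lambda\|\theta-y\|^2/2)$. Hence

$$
p_\theta(\lambda,y)=g_x(\lambda,y)\exp(-\lambda\|\theta-y\|^2/2).
$$

This has the form (1), with $S=(\lambda y,-\lambda/2)$, $\phi(\theta)=(\theta,\|\theta\|^2)$ and $\psi=0$. Only $H$ depends on $x$.

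Set $u:=\|x-\theta\|^2/4$ and $\bar y:=(x+\theta)/2$. Completing the square gives $L(\theta)=2^{-d/2}(1+u)^{-\alpha}$. It also shows that under the posterior $\pi_\theta^x$,

$$
\lambda\sim\mathrm{Gamma}(\alpha,1+u),\qquad y\mid\lambda\sim\mathcal N\big(\bar y,(2\lambda)^{-1}\mathrm I_d\big).
$$

The integral in (2) equals $\frac{\alpha}{2(1+u)}\big(\|\theta-\bar y\|^2-\|\theta'-\bar y\|^2\big)$. Thus EM maps $\theta$ to $\bar y$, and

$$
\mathcal G(\theta)=\frac{2\epsilon u}{1+u},\qquad\text{so that}\qquad\mathcal G(\theta)\le\epsilon\iff\|\theta-x\|\le2. \tag{11}
$$

We have $W(0)\le\Delta$ when $\|x\|^2\le R^2:=4(e^{\Delta/\alpha}-1)$, and we restrict the family to these $x$. Since $e^{-W(\theta)}\pi^x_\theta\le2^{d/2}g_x$, A2 holds with $b=1$ and $\Gamma=(d/2)\log2$.

**The information in one draw.** The score with respect to $x$ is

$$
\nabla_x\log\pi^x_\theta(\lambda,y)=\Big(\frac\alpha{1+u}-\lambda\Big)\frac{x-\theta}2+\lambda(y-\bar y).
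$$

Its two terms are centered and uncorrelated. Its expected squared norm is therefore

$$
\frac{\alpha u}{(1+u)^2}+\frac{\alpha d}{2(1+u)}\le\frac{2\alpha(d+2)}{\|x-\theta\|^2}. \tag{12}
$$

**The accumulated information.** We follow the Bayesian Fisher information, as in the van Trees inequality (Gill and Levit, 1995). Set $a:=R/\sqrt d$, and draw $x$ from the density

$$
f_0(x):=\prod_{i=1}^da^{-1}\cos^2\Big(\frac{\pi x_i}{2a}\Big)\qquad\text{on }[-a,a]^d.
$$

By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $N$ calls. Let $\vartheta_j$ be the parameter of the $j$-th call, which is a function of $Z_1,\dots,Z_{j-1}$. The joint density of $(x,Z_1,\dots,Z_t)$ is $f_t=f_0(x)\prod_{j\le t}\pi^x_{\vartheta_j}(Z_j)$. Set

$$
I_t:=\mathbb E\|\nabla_x\log f_t\|^2,\qquad\text{so that}\qquad I_0=\pi^2d^2/R^2.
$$

Hardy's inequality states that, for $d\ge3$, $\vartheta\in\mathbb R^d$ and any compactly supported Lipschitz function $\varphi$,

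$$
\int\frac{\varphi(x)^2}{\|x-\vartheta\|^2}\,\mathrm dx\le\frac4{(d-2)^2}\int\|\nabla\varphi(x)\|^2\,\mathrm dx .
$$

Apply it to $\varphi=\sqrt{f_t}$ for fixed draws, and then integrate over the draws. For every function $\vartheta$ of $Z_1,\dots,Z_t$, we obtain

$$
\mathbb E\|x-\vartheta\|^{-2}\le\frac{I_t}{(d-2)^2}. \tag{13}
$$

The score of $Z_{t+1}$ is centered given $(x,Z_1,\dots,Z_t)$. Hence (12) and (13) give

$$
I_{t+1}\le I_t\Big(1+\frac{2\alpha(d+2)}{(d-2)^2}\Big)\le I_t\Big(1+\frac{160\,\epsilon}q\Big), \tag{14}
$$

where we used $(d+1)(d+2)\le20(d-2)^2$.

**Conclusion.** Combine (11), Markov's inequality, (13) and (14). Since $d\le3(d-2)$,

$$
\frac12\le\mathbb P(\|\hat\theta-x\|\le2)\le\frac{4I_N}{(d-2)^2}\le\frac{9\pi^2\,e^{160\epsilon N/q}}{e^{\Delta/(4\epsilon)}-1}.
$$

As $\Delta/(8\epsilon)\ge6$, we have $e^{\Delta/(4\epsilon)}-1\ge18\pi^2e^{\Delta/(8\epsilon)}$. Therefore $160\,\epsilon N/q\ge\Delta/(8\epsilon)$. ∎

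### 7.3 Proof of Corollary 4.3

If $F(\theta)\le F(\theta_0)$, the Dobrushin coefficient of $P_\theta^\tau$ is at most $1/2$. Hence $\sup_z\|P_\theta^{r\tau}(z,\cdot)-\pi_\theta\|_{\rm TV}\le2^{-r}$. Couple the algorithm with its exact version, one draw at a time. As long as the two runs agree and no batch has violated (5), the current parameter satisfies $F(\theta)\le F(\theta_0)$. The next pair of draws then differs with probability at most $\delta/N$. A union bound proves the first claim.

For the converse, take $P_\theta(z,\cdot)=(1-\rho)\delta_z+\rho\,\pi_\theta$, with $\rho=1-4^{-1/\tau}\le(\log4)/\tau$. Its mixing time is at most $\tau$. A transition can be simulated from an independent Bernoulli variable of parameter $\rho$ and, upon success, one draw from $\pi_\theta$. Reveal both to the algorithm. The information (12) is multiplied by $\rho$, so the argument of Section 7.2 gives $\rho N\ge q\Delta/(1280\,\epsilon^2)$. Finally, $1280\log4<1800$. ∎

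### 7.4 A uniform bound on posterior likelihood ratios

For $x\in\mathbb R^D$, set $A_x:=\{a\in\mathbb R^D:\langle a,x\rangle>0\}$. The next lemma is the container lemma for half-spaces of Braverman et al. (2021). A proof for arbitrary measures is included in Appendix A.

**Lemma 7.1.** *Let $D\ge2$ and $\eta\in(0,1/2]$, and let $\nu$ be a probability on $\mathbb R^D$. There is a family of at most $(D/\eta)^{c_0D}$ Borel sets such that every $A_x$ is contained in a member $B$ with $\nu(B\setminus A_x)\le\eta$.*

We combine it with the bracketing argument for likelihood ratios (Wong and Shen, 1995). Haghtalab et al. (2020) use brackets in a similar way to handle adaptively chosen distributions.

**Proposition 7.2.** *Assume A1 and A2-b. Let $Z_1,\dots,Z_k$ be adapted to a filtration $\{\mathcal F_j\}$. Suppose that, given $\mathcal F_{j-1}$, $Z_j$ has distribution $\pi_{\vartheta_j}$, where $\vartheta_j$ is $\mathcal F_{j-1}$-measurable. Let $\gamma\in(0,1]$, and let $\omega_j\in[0,\gamma]$ be deterministic with $\sum_j\omega_j\le1$.*

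*There is a random variable $\xi\ge0$ with $\mathbb E[e^\xi\mid\mathcal F_0]\le2$ such that, simultaneously for all $\theta\in\Theta$,*

$$
\sum_{j=1}^k\omega_j\log\frac{\pi_\theta(Z_j)}{\pi_{\vartheta_j}(Z_j)}\le\gamma\Big\{\xi+c_1q\Big(\Gamma+bW(\theta)+\log\frac{2q}\gamma\Big)\Big\}.
$$

*Proof.* Set $D:=q+2$ and $a(z,t):=(S(z),1,\log(H(z)/t))$. Let $\nu$ be the image under $a$ of the probability $e^{-\Gamma}\mathbf 1_{\{0<t<\bar p(z)\}}\,\mu(\mathrm dz)\,\mathrm dt$.

For each integer $r\ge1$, apply Lemma 7.1 with $\eta=e^{-r}$. To each member $B$ with $\nu(B)>0$, associate the function

$$
v(z):=\int_0^{\bar p(z)}\mathbf 1_B(a(z,t))\,\mathrm dt,
$$

which satisfies $\mu(v)=e^\Gamma\nu(B)$. Let $\mathcal V_r$ be the set of these functions. Then $\log|\mathcal V_r|\le c_0D(r+\log D)$. Define

$$
M_v:=\prod_{j=1}^k\Big(\frac{v(Z_j)}{\mu(v)\,\pi_{\vartheta_j}(Z_j)}\Big)^{\omega_j/\gamma},\qquad
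\xi:=\log\Big(1+\sum_{r\ge1}\frac{2^{-r}}{|\mathcal V_r|}\sum_{v\in\mathcal V_r}M_v\Big).
$$

The exponents lie in $[0,1]$. By Jensen's inequality and successive conditioning, $\mathbb E[M_v\mid\mathcal F_0]\le1$. Hence $\mathbb E[e^\xi\mid\mathcal F_0]\le2$.

Fix $\theta$ and set $f:=e^{-bW(\theta)}\pi_\theta\le\bar p$. We have $t<f(z)$ if and only if $a(z,t)\in A_x$, where

$$
x:=\big(\phi(\theta),\ F(\theta)-\psi(\theta)-bW(\theta),\ 1\big).
$$

Take $r:=1+\lfloor\Gamma+bW(\theta)+\log(1/\gamma)\rfloor$. By Lemma 7.1, some $v\in\mathcal V_r$ satisfies $v\ge f$ and

$$
\mu(v)\le e^{-bW(\theta)}+e^{\Gamma-r}\le(1+\gamma)\,e^{-bW(\theta)}.
$$

Thus $\pi_\theta\le e^\gamma v/\mu(v)$. The sum in the statement is therefore at most

$$
\gamma(1+\log M_v)\le\gamma\{1+\xi+r\log2+c_0D(r+\log D)\},
$$

which has the required form. ∎

In particular, $\mathbb E[\xi\mid\mathcal F_0]\le1$ and $\mathbb E[\xi^2\mid\mathcal F_0]\le2$.

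### 7.5 Proof of Theorem 4.4

Let $\mathcal F_k$ be the history up to $\theta_k$, and set

$$
\hat{\mathcal G}_k:=\frac1{m_k}\sum_{j=1}^{m_k}\log\frac{p_{\theta_{k+1}}(Z_{k,j})}{p_{\theta_k}(Z_{k,j})}.
$$

By (3), this average can only decrease if $\theta_{k+1}$ is replaced by a fixed $\theta'$. Hence $\hat{\mathcal G}_k\ge0$ and $\mathbb E[\hat{\mathcal G}_k\mid\mathcal F_k]\ge\mathcal G(\theta_k)$. Since $p_\theta=e^{-F(\theta)}\pi_\theta$,

$$
\hat{\mathcal G}_k=W(\theta_k)-W(\theta_{k+1})+\frac1{m_k}\sum_{j=1}^{m_k}\log\frac{\pi_{\theta_{k+1}}(Z_{k,j})}{\pi_{\theta_k}(Z_{k,j})}.
$$

Set $\rho_k:=c_1qb/m_k$ and $\beta_k:=\{1+c_1q(\Gamma+\log(2qm_k))\}/m_k$. Apply Proposition 7.2 with $\omega_j=\gamma=1/m_k$. Whenever $\rho_k\le1/2$, we obtain

$$
\mathcal G(\theta_k)+(1-\rho_k)\,\mathbb E[W(\theta_{k+1})\mid\mathcal F_k]\le W(\theta_k)+\beta_k. \tag{15}
$$

(i) If $m\ge2c_1qbK$, then $\rho_k=\rho\le1/(2K)$, so that $(1-\rho)^k\ge1/2$ for $k\le K$. Take expectations in (15), multiply by $(1-\rho)^k$ and sum over $k<K$. The terms in $W$ telescope, and $W\ge0$. This gives the claim.

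(ii) The sequences $\{\rho_k\}$ and $\{\beta_k\}$ are summable. For large $k$, (15) gives

$$
\mathbb E[W(\theta_{k+1})\mid\mathcal F_k]\le(1+2\rho_k)W(\theta_k)+2\beta_k-\mathcal G(\theta_k).
$$

By the theorem of Robbins and Siegmund (1971), such an inequality between non-negative variables implies that $W(\theta_k)$ converges and $\sum_k\mathcal G(\theta_k)<\infty$ almost surely. ∎

### 7.6 Proof of Theorem 4.5

Set $\omega_{k,j}:=\gamma_j\prod_{i=j+1}^k(1-\gamma_i)$ for $1\le j\le k$. Then $\sum_j\omega_{k,j}=1$ and $s_k=\sum_j\omega_{k,j}S(Z_j)$. By A3-a, $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, so that $\omega_{k,j}\le\gamma_k$ by induction. Also $\gamma_k\ge1/k$, so that $\sum_k\gamma_k=\infty$. Define

$$
V_k:=\sum_{j=1}^k\omega_{k,j}W(\theta_{j-1}),\qquad
E_k:=\sum_{j=1}^k\omega_{k,j}\log\frac{\pi_{\theta_k}(Z_j)}{\pi_{\theta_{j-1}}(Z_j)}.
$$

**Step 1: a pathwise Lyapunov inequality.** Let

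$$
D_k:=\sum_{j=1}^k\omega_{k,j}\log\frac{p_{\theta_k}(Z_j)}{p_{\theta_{j-1}}(Z_j)},\qquad D_0:=0.
$$

The point $\theta_k$ maximizes $\theta\mapsto\sum_j\omega_{k,j}\log p_\theta(Z_j)$. Replacing $\theta_k$ by $\theta_{k-1}$ in $D_k$ cancels the last term and gives $D_k\ge(1-\gamma_k)D_{k-1}$. Thus $D_k\ge0$. This is the "be the leader" inequality of online learning (Kalai and Vempala, 2005). Since $E_k=D_k+W(\theta_k)-V_k$, we have

$$
W(\theta_k)-V_k\le E_k,\qquad V_{k+1}-V_k=\gamma_{k+1}\big(W(\theta_k)-V_k\big). \tag{16}
$$

**Step 2: control of $E_k$.** By successive maximal couplings on an enlarged space, construct $Z_j'$ with distribution $\pi_{\theta_{j-1}}$ given the joint past. By A3-b and the conditional Borel–Cantelli lemma, almost surely $Z_j=Z_j'$ for all large $j$.

For deterministic integers $k_0<k$, apply Proposition 7.2 to $Z_1',\dots,Z_k'$, with weights $\omega_{k,j}\mathbf 1_{\{j>k_0\}}$ and $\gamma=\gamma_k$. Denote the resulting variable by $\xi_{k_0,k}$. Its second moment is at most $2$. Hence, almost surely, $\sum_k\gamma_k^2\xi_{k_0,k}^2<\infty$ for every $k_0$.

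Fix an outcome with these properties, and $k_0$ such that $Z_j=Z_j'$ for $j>k_0$. By A2-b, each term of $E_k$ with $j\le k_0$ is at most

$$
\gamma_k\Big\{bW(\theta_k)+\Big(\log\frac{\bar p(Z_j)}{\pi_{\theta_{j-1}}(Z_j)}\Big)_+\Big\}.
$$

Set $\zeta_k:=\xi_{k_0,k}+\log(e/\gamma_k)$. For some finite $M$, depending on the outcome, we conclude that

$$
E_k\le M\gamma_k\big(W(\theta_k)+\zeta_k\big)\quad(k>k_0),\qquad\sum_k\gamma_k^2\zeta_k<\infty,\qquad\gamma_k\zeta_k\to0. \tag{17}
$$

**Step 3: proof of (i).** For large $k$ we have $M\gamma_k\le1/2$. Then (16) and (17) give

$$
\big(W(\theta_k)-V_k\big)_+\le2M\gamma_k(V_k+\zeta_k). \tag{18}
$$

It follows that $V_{k+1}\le(1+2M\gamma_k^2)V_k+2M\gamma_k^2\zeta_k$. Hence $\{V_k\}$ is bounded. By (18), so is $\{W(\theta_k)\}$. This proves (i).

By (18), the positive increments of the non-negative sequence $\{V_k\}$ are summable. Therefore $V_k$ has a limit $V_\infty$, and

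$$
\sum_k\gamma_{k+1}\,|W(\theta_k)-V_k|<\infty. \tag{19}
$$

**Step 4: compactness and convergence of $F(\theta_k)$.** Assume A4. By (i), the iterates lie in a random compact set $\mathcal K\subseteq\Theta$. Set $e_j:=S(Z_j)-\bar s(\theta_{j-1})$. Up to finitely many terms, the series $\sum_j\gamma_je_j$ and $\sum_j\gamma_j\langle e_j,\phi(\theta_{j-1})\rangle$ are local martingales with almost surely finite predictable quadratic variation. They converge almost surely. Kronecker's lemma then gives

$$
\sum_j\omega_{k,j}e_j\to0,\qquad\sum_j\omega_{k,j}\langle e_j,\phi(\theta_{j-1})\rangle\to0. \tag{20}
$$

In particular, $s_k=\sum_j\omega_{k,j}\bar s(\theta_{j-1})+o(1)$. So $s_k$ approaches the convex hull of $\bar s(\mathcal K)$, which is a compact subset of $\mathcal S$. The union of this hull and $\{s_k\}$ is a compact subset of $\mathcal S$, on which $W\circ\mathsf T$ is uniformly continuous.

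By (4), for some finite $M'$,

$$
\|s_j-s_k\|\le M'\sum_{i=k+1}^j\gamma_i+o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }j\ge k.
$$

Suppose that $|W(\theta_k)-V_\infty|>2\eta>0$ for infinitely many $k$. By uniform continuity, there is $t>0$ such that, for every such $k$ large enough, $|W(\theta_j)-V_j|\ge\eta$ for all $j\ge k$ with $\sum_{i=k+1}^j\gamma_i\le t$. These indices contribute at least $\eta t$ to the tail of the series (19), a contradiction. Hence $W(\theta_k)\to V_\infty$.

**Step 5: the limit points.** Let $\mathrm{KL}_{k,j}:=\pi_{\theta_{j-1}}\big(\log(\pi_{\theta_{j-1}}/\pi_{\theta_k})\big)\ge0$. By (1),

$$
\log\frac{\pi_{\theta_k}(Z_j)}{\pi_{\theta_{j-1}}(Z_j)}=-\mathrm{KL}_{k,j}+\langle e_j,\phi(\theta_k)-\phi(\theta_{j-1})\rangle .
$$

By (20), $E_k=-\sum_j\omega_{k,j}\mathrm{KL}_{k,j}+o(1)$. By (16) and Step 4, $\liminf_kE_k\ge0$. Therefore $\sum_j\omega_{k,j}\mathrm{KL}_{k,j}\to0$.

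Let $\sigma^2:=\sup_{\mathcal K}\pi_\theta(\|S\|^2)$. The Cauchy–Schwarz inequality gives

$$
\|\bar s(\theta_{j-1})-\bar s(\theta_k)\|^2\le4\sigma^2\int\big(\sqrt{\pi_{\theta_{j-1}}}-\sqrt{\pi_{\theta_k}}\big)^2\mathrm d\mu\le4\sigma^2\,\mathrm{KL}_{k,j}.
$$

Averaging with the weights $\omega_{k,j}$ shows that $s_k-\bar s(\theta_k)\to0$. If $\theta_k\to\theta_\infty$ along a subsequence, then $s_k\to\bar s(\theta_\infty)$ along it. The continuity of $\mathsf T$ gives $\theta_\infty=\mathsf T(\bar s(\theta_\infty))$. ∎

## Appendix A Proof of Lemma 7.1

The argument is the triangulation of a random arrangement, as in Clarkson (1988). The sets $A_v\setminus A_x$ have at most $(2m+1)^{2D}$ traces on $2m$ points. By (9) with $\delta=1/2$, there is a list $a_1,\dots,a_M$, with $M\le(D/\eta)^c$, such that any of these sets containing no $a_j$ has measure at most $\eta/D$. We include the coordinate vectors in the list.

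For $x\in\mathbb R^D$, let $K_x$ be the cone of all $v$ such that $\langle a_j,v\rangle\ge0$ when $a_j\in A_x$, and $\langle a_j,v\rangle\le0$ otherwise. This cone contains $x$ and lies in an orthant. There are at most $(M+1)^D$ such cones. For $v\in K_x$, the set $A_v\setminus A_x$ contains no $a_j$, so that $\nu(A_v\setminus A_x)\le\eta/D$.

For each non-zero cone $K$ obtained by intersecting some $K_x$ with any number of the hyperplanes $a_j^\perp$, fix a non-zero vector $v(K)\in K$. Start from $K^0=K_x$ and $x^0=x$. While $x^i\ne0$, proceed as follows.

1. Set $v^i:=v(K^i)$, and let $t_i$ be the largest $t\ge0$ such that $x^i-tv^i\in K^i$. It is finite because $K^i$ lies in an orthant.
2. Set $x^{i+1}:=x^i-t_iv^i$. By maximality, some index $j_i$ satisfies $\langle a_{j_i},x^{i+1}\rangle=0\ne\langle a_{j_i},v^i\rangle$.
3. Set $K^{i+1}:=K^i\cap a_{j_i}^\perp$. This cone contains $x^{i+1}$ and has smaller dimension than $K^i$.

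The procedure stops after at most $D$ steps, and $x=\sum_it_iv^i$. Hence $B:=\bigcup_iA_{v^i}$ contains $A_x$, and $\nu(B\setminus A_x)\le\eta$. The set $B$ is determined by $K_x$ and the sequence of indices $j_i$, so there are at most $(M+1)^{2D}$ possibilities. ∎

## Appendix B Proof of Proposition 4.6

For $l\ge0$, define $a_l:=2^{l+2}(1+\sum_{j<l}a_j)$ and $\psi_l:=l+\log a_l$. Choose integers $N_l$ such that $\gamma_{l+1}\log N_l\ge\psi_{l+1}+1$. Then choose $M_l\ge\log N_l$ such that $\sum_lN_0\cdots N_l\,a_le^{-M_l}\le1$.

We place in $\mathbb R^2$ a tree whose nodes of depth $l$ have $N_l$ children. To each node $z$ of depth $l+1$ we attach a non-negative quadratic polynomial $Q_z$ such that:

- $Q_z\le1/2$ at $z$ and at its descendants;
- $Q_z=\log N_l$ at the parent of $z$;
- $Q_z\ge M_l$ at every other node.

To do so, suppose that a node $v$ of depth $l$ is the center of a disc $B_v$, reserved for $v$ and its descendants. Put its children at distance $\rho$ from $v$, on distinct lines through $v$. For a child $z$, let $n_z$ be a unit normal to its line, and set

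$$
Q_z(x):=\rho^{-2}\|x-z\|^2\log N_l+\Lambda\,\langle x-z,n_z\rangle^2 .
$$

First choose $\rho$ small enough that the children are interior to $B_v$ and $Q_z\ge M_l$ outside $B_v$. Next choose $\Lambda$ large enough that $Q_z>M_l$ at the siblings of $z$. Finally choose disjoint discs $B_z\subset B_v\setminus\{v\}$, small enough that $Q_z\le1/2$ on $B_z$ and $Q_z\ge M_l$ on the discs of the siblings.

Let $\Theta$ be the set of nodes and $\theta_0$ the root. Let $\mathsf Z:=\Theta\setminus\{\theta_0\}$, with the counting measure. Writing $|\cdot|$ for the depth, set

$$
p_\theta(z):=a_{|z|-1}\exp\big(-Q_z(\theta)-\psi_{|\theta|}\big).
$$

This has the form (1), where $\phi$ lists the five non-constant monomials of degree at most two.

Let $|\theta|=l$. The children of $\theta$ contribute exactly $a_l$ to $e^{\psi_l}L(\theta)$. All other nodes together contribute at most $1+\sum_{j<l}a_j=2^{-l-2}a_l$. Hence $l-1\le F(\theta)\le l$, so A1 holds and the level sets are finite. Moreover, a draw from $\pi_\theta$ is a child of $\theta$ with probability at least $1-2^{-l-2}$. The M-step minimizes $\psi_{|\theta|}$ plus a convex combination of the $Q_z(\theta)$, so it exists.

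Suppose that $\theta_0,Z_1,\dots,Z_k$ is a downward path in the tree. The criterion $\psi_{|\theta|}+\sum_j\omega_{k,j}Q_{Z_j}(\theta)$ is at most $\psi_k+1/2$ at $\theta=Z_k$. It is at least $\psi_{k+1}\ge\psi_k+1$ at the strict descendants of $Z_k$. It is at least $\gamma_k\log N_{k-1}\ge\psi_k+1$ at all other nodes. Thus $\theta_k=Z_k$.

With probability at least $1-\sum_l2^{-l-2}=1/2$, every draw is a child of the current iterate. On this event, $F(\theta_k)\ge k-1$ for all $k$. ∎

## References

Allassonnière S, Kuhn E, Trouvé A (2010). Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli* 16.

Anderson TW (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Stat. Inst.* 43.

Andrieu C, Moulines E, Priouret P (2005). Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.

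Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.

Boucheron S, Bousquet O, Lugosi G (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Braverman M, Kol G, Moran S, Saxena RR (2021). Near optimal distributed learning of halfspaces for two parties. *COLT*.

Caffo BS, Jank W, Jones GL (2005). Ascent-based Monte Carlo expectation–maximization. *J. R. Stat. Soc. B* 67.

Celeux G, Diebolt J (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Comput. Stat. Q.* 2.

Clarkson KL (1988). A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17.

Delyon B, Lavielle M, Moulines E (1999). Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.* 27.

Dempster AP, Laird NM, Rubin DB (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. B* 39.

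Dieuleveut A, Fort G, Moulines E, Wai HT (2023). Stochastic approximation beyond gradient for signal processing and machine learning. *IEEE Trans. Signal Process.* 71.

Fort G, Moulines E (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Ann. Statist.* 31.

Fort G, Moulines E (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.

Geyer CJ, Thompson EA (1992). Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B* 54.

Gill RD, Levit BY (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Gruffaz S, Kim K, Durmus A, Gardner J (2024). Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*.

Haghtalab N, Roughgarden T, Shetty A (2020). Smoothed analysis of online and differentially private learning. *NeurIPS*.

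Kalai A, Vempala S (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71.

Karimi B, Miasojedow B, Moulines E, Wai HT (2019). Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*.

Kuhn E, Lavielle M (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.* 8.

Kunstner F, Kumar R, Schmidt M (2021). Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*.

Paczolay G, Papini M, Metelli AM, Harmati I, Restelli M (2026). Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165.

Peng Z (2026). Variance-reduced conditional gradient methods under Markovian sampling for nonconvex composite optimization. arXiv:2607.25785.

Robbins H, Siegmund D (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press.

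Wei GCG, Tanner MA (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *J. Am. Stat. Assoc.* 85.

Wong WH, Shen X (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

Zhang J (2024). Stochastic Bregman proximal gradient method revisited: kernel conditioning and painless variance reduction. arXiv:2401.03155.
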